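# ON THE ASYMPTOTIC HORN PROBLEM FOR MATRIX PENCILS

Claude

*Autonomous unpublished manuscript*

We determine which continuous, homogeneous families of compactly supported probability measures are limits of the eigenvalue distributions of Hermitian pencils $xA+yB$, for all real $x,y$ at once. They are the solutions of an explicit infinite system of linear inequalities. They are also exactly the families produced by two self-adjoint elements of a tracial von Neumann algebra. After normalization, each is reproduced to within $O(n^{-1/2}\log n)$ in Wasserstein distance by real symmetric matrices of order $n$. In more variables the same inequalities characterize the limits of hyperbolic polynomials, whereas approximation by matrices fails for some triples of operators.

2020 Mathematics Subject Classification: 15A42, 15A22, 32U05, 46L10.

**1. Introduction.** Let $N$ be a real diagonal matrix with distinct diagonal entries. Brockett's double-bracket flow [5],
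$$Y'=[[N,Y],Y],\tag{1.1}$$
moves a real symmetric matrix along its isospectral orbit towards $N$. Bloch and Iserles [3] asked in which unitarily invariant norms the stable fixed point is nearest to $N$. The global optimality that they conjecture follows from Mirsky's inequality [21], but their last two sections lead to a harder question. They colour the Horn–Schur polytope, which is the range of $\operatorname{diag}Y$, according to the possible signs of the eigenvalues of $Y-N$. The Schur–Horn inequalities describe the diagonal, and Horn's inequalities describe these eigenvalues. Neither system says which of them occur together.

Both are features of one object, the *pencil* $xN+yY$, since the diagonal of $Y$ is the derivative of the spectrum of $N+yY$ at $y=0$. The flow also involves the whole pencil. If $s>0$ and $X=Y-sN$, then $X'=s^{-1}[[Y,X],Y]$. In a basis in which $X$ is diagonal with entries $x_i$, every smooth convex $f$ therefore satisfies
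$$\frac{d}{dt}\operatorname{tr}f(Y-sN)=-\frac1s\sum_{i,j}(x_i-x_j)\big(f'(x_i)-f'(x_j)\big)Y_{i,j}^2\le0 .\tag{1.2}$$

We are thus led to ask how the spectra of all the members of a pencil are related. For three members this is Horn's problem, solved by Klyachko and by Knutson and Tao [11, 18, 19]. With four members the eigenvalues already obey a nonlinear identity, because $\operatorname{tr}(xA+yB)^2$ is a quadratic form. Convexity returns if we record distributions of eigenvalues and let the order of the matrices grow. We solve the problem in this form.

A *tracial algebra* is a von Neumann algebra with a faithful normal tracial state $\tau$. The *distribution* of a self-adjoint element $a$ is the probability measure with moments $\tau(a^l)$. For a matrix, with the normalized trace, it gives equal mass to each eigenvalue.

Let $d\ge2$. A *spectral family* on $\mathbb R^d$ is a weakly continuous map $v\mapsto\mu_v$ into the probability measures on $\mathbb R$ such that

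- $\mu_{tv}$ is the image of $\mu_v$ under $s\mapsto ts$, for every real $t$;
- $\mu_v$ is supported in $[-|v|,|v|]$, where $|v|$ is the Euclidean norm.

The second condition only fixes the scale. Writing $W$ for the Wasserstein $1$-distance, we set
$$\operatorname{dist}(\mu,\mu')=\sup_{|v|=1}W(\mu_v,\mu'_v).$$
There are three natural senses in which a spectral family may be attained.

(1) *Matrix attainability.* There is a sequence of $d$-tuples of Hermitian matrices, of any orders, along which the distribution of $\sum v_jA_j$ tends weakly to $\mu_v$ for every $v$.

(2) *Tracial attainability.* There are self-adjoint elements $a_1,\dots,a_d$ of a tracial algebra such that $\sum v_ja_j$ has distribution $\mu_v$ for every $v$.

(3) *Hyperbolic attainability.* A *normalized hyperbolic polynomial* of degree $n$ is a real homogeneous polynomial on $\mathbb R\times\mathbb R^d$ of the form
$$p(t,v)=\prod_{j=1}^n\big(t+\lambda_j(v)\big),\qquad \lambda_j(v)\in[-|v|,|v|].\tag{1.3}$$
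Its spectral family is $n^{-1}\sum_j\delta_{\lambda_j(v)}$. We require $\mu$ to be a pointwise weak limit of such families.

Our criterion involves the logarithmic potential
$$u(z,v)=\int\log|z+s|\,d\mu_v(s),\qquad z\in\mathbb C,\quad v\in\mathbb R^d .\tag{1.4}$$
We say that $\mu$ satisfies the *Jensen inequalities* if
$$\int_0^{2\pi}u\big(2\cos q\theta+f_0(\theta),\,f_1(\theta),\dots,f_d(\theta)\big)\,d\theta\ \ge\ 0\tag{1.5}$$
for every integer $q\ge1$ and all real trigonometric polynomials $f_0,\dots,f_d$ of degree less than $q$. These conditions are linear in $\mu$.

The main result, Theorem 4.2, is that *for $d=2$ all three kinds of attainability are equivalent to (1.5)*. Moreover, real symmetric matrices of order $n$ then come within distance $Cn^{-1/2}\log n$ of $\mu$, where $C$ is an absolute constant.

The closest earlier result is due to Bercovici, Collins, Dykema, Li and Timotin [1]. By solving Schubert intersection problems in projection lattices, they proved Horn's inequalities in every finite factor, removing the embeddability hypothesis of [2]. Equivalently, the three distributions of $a$, $b$ and $a+b$ can be approximated simultaneously by matrices. Theorem 4.2 extends this from three members of the pencil to all of them, and its proof uses neither Horn's inequalities nor Schubert calculus. Collins and Dykema [8] showed that the analogous question with matrix coefficients is equivalent to Connes' embedding problem, whose answer is negative [17]. Strong necessary conditions on the spectra of a whole matrix pencil were found by Stahl [24] and Heinävaara [14]. We know of no earlier complete system of conditions for their limits.

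In Section 2 we show that (1.5) is equivalent to the existence of a plurisubharmonic extension of $u$. In Section 3 we use this extension to prove that (1.5) characterizes hyperbolic attainability for every $d$. Section 4 treats pencils, and Section 5 shows that (1) and (2) differ when $d\ge3$. In Section 6 we return to the Horn–Schur polytope.

**2. Jensen inequalities.** We first record the standard passage from matrices to tracial algebras.

**LEMMA 2.1.** *Let $S\subset\mathbb R^d$ contain the coordinate vectors. Suppose that, along a sequence of Hermitian tuples, the distribution of $\sum v_jA_j$ tends weakly to a compactly supported probability measure $\mu_v$ for each $v\in S$. Then these measures are attained exactly by a self-adjoint tuple in a tracial ultraproduct of matrix algebras.*

**PROOF.** Choose $R$ so that $(-R,R)$ contains the supports of the limits for the coordinate vectors. Replace by zero the eigenvalues of each $A_j$ outside $[-R,R]$. The rank of this perturbation, divided by the order, tends to zero. By interlacing, the weak limits are unchanged. The sequences are now bounded, so their moments converge, and they define the required elements of the ultraproduct. $\square$

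Write $\mathbf e=(1,0,\dots,0)\in\mathbb C^{d+1}$, and let $\langle\,\cdot\,\rangle$ denote the mean over all angular variables present. A function $V$ on $\mathbb C^{d+1}$ is *logarithmically homogeneous* if $V(\zeta\mathbf z)=V(\mathbf z)+\log|\zeta|$ for all $\zeta\in\mathbb C$.

**THEOREM 2.2.** *A spectral family satisfies (1.5) if and only if its potential $u$ is the restriction to $\mathbb C\times\mathbb R^d$ of a logarithmically homogeneous plurisubharmonic function $V$ on $\mathbb C^{d+1}$.*

The proof adapts the disc envelopes of Poletsky [22] and of Bu and Schachermayer [7]. The additional point is that the discs can be glued while their boundary curves stay exactly real up to a scalar factor, so that $u$ is defined on them.

**PROOF.** Suppose that $V$ exists, and let $\gamma(\theta)=2\cos(q\theta)\,\mathbf e+f(\theta)$ be the curve in (1.5). Then $e^{iq\theta}\gamma(\theta)=\Gamma(e^{i\theta})$ for a vector polynomial $\Gamma$ with $\Gamma(0)=\mathbf e$. Since $V\circ\Gamma$ is subharmonic, $\langle u(\gamma)\rangle\ge V(\mathbf e)=0$.

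Conversely, assume (1.5) and define
$$V(\mathbf z)=\inf_{q,f}\Big\langle u\big(2\operatorname{Re}(e^{iq\theta}\mathbf z)+f(\theta)\big)\Big\rangle ,\tag{2.1}$$
where $q\ge1$ and $f$ is an $\mathbb R^{d+1}$-valued trigonometric polynomial of degree less than $q$. Translating $\theta$ and scaling $f$ shows that $V$ is logarithmically homogeneous. The hypothesis says that $V(\mathbf e)\ge0$.

The functions $u_\eta(t,v)=u(t+i\eta,v)$, $\eta>0$, are continuous on $\mathbb R^{d+1}$ and decrease to $u$ as $\eta\downarrow0$. We may therefore replace $u$ by $u_\eta$ in (2.1) and take the infimum over $\eta$ as well. In particular, $V$ is upper semicontinuous.

To prove the submean inequality, fix $\mathbf z,\mathbf w$ and a continuous function $g$ on the circle with $g(\phi)>V(\mathbf z+e^{-i\phi}\mathbf w)$. Near each value of $\phi$, one choice of $\eta,q,f$ gives
$$\frac1{2\pi}\int_0^{2\pi}u_\eta\Big(2\operatorname{Re}\big(e^{iq\theta}(\mathbf z+e^{-i\phi}\mathbf w)\big)+f(\theta)\Big)\,d\theta<g(\phi).$$
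By compactness, finitely many choices suffice. We may give them the same $\eta$ by taking the smallest, and the same $q$ by substituting integer multiples of $\theta$ for $\theta$. We obtain $f(\phi,\theta)$, a step function of $\phi$ and of degree less than $q$ in $\theta$, such that
$$\langle u_\eta(F)\rangle<\langle g\rangle,\qquad F(\phi,\theta)=2\operatorname{Re}\big(e^{iq\theta}(\mathbf z+e^{-i\phi}\mathbf w)\big)+f(\phi,\theta).\tag{2.2}$$
The Fejér means of $f$ in $\phi$ converge boundedly and almost everywhere. Hence we can keep (2.2) while making $f$ a real trigonometric polynomial in $\phi$ as well, of degree $D$, say.

For an integer $l>D$, the curve $F(\phi,l\phi)$ is the sum of $2\operatorname{Re}(e^{iql\phi}\mathbf z)$ and terms of degree less than $ql$. It is thus admissible in (2.1), and
$$V(\mathbf z)\le\lim_{l\to\infty}\big\langle u_\eta(F(\phi,l\phi))\big\rangle=\langle u_\eta(F)\rangle<\langle g\rangle .$$
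The equality holds for any continuous function on the torus, as one checks on exponentials. Letting $g$ decrease gives $V(\mathbf z)\le\langle V(\mathbf z+e^{-i\phi}\mathbf w)\rangle$. So $V$ is plurisubharmonic.

It remains to show that $V$ extends $u$. Take $q=1$ and $f=0$ in (2.1). Since $\langle\log|2\cos\theta|\rangle=0$, we obtain, for real $v$,
$$V(z,v)\le\int\Big\langle\log\big|2\operatorname{Re}\big(e^{i\theta}(z+s)\big)\big|\Big\rangle\,d\mu_v(s)=u(z,v).$$
For $|v|=1$, it follows that
$$\zeta\longmapsto V(1,\zeta v)-\int\log|1+\zeta s|\,d\mu_v(s)$$
is subharmonic and nonpositive on the connected set $\mathbb C\setminus\{\zeta\in\mathbb R:|\zeta|\ge1\}$. It vanishes at $\zeta=0$, hence identically. By homogeneity, $V(z,v)=u(z,v)$ for all nonreal $z$ and real $v$. Both sides are subharmonic in $z$, so they agree for all $z$. $\square$

**COROLLARY 2.3.** *Each of the three kinds of attainability implies (1.5).*

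**PROOF.** By Lemma 2.1, (1) implies (2). Brown [6] proved that $\tau(\log|x|)$, the logarithm of the Fuglede–Kadison determinant, is a plurisubharmonic function of $x$. In case (2) we may therefore take $V(\mathbf z)=\tau(\log|z_0+\sum z_ja_j|)$ in Theorem 2.2.

For a normalized hyperbolic polynomial we take $V=n^{-1}\log|p|$. Finally, (1.5) survives pointwise weak limits: replace $u$ by $u_\eta\ge u$, pass to the limit by dominated convergence, and let $\eta\downarrow0$. $\square$

**3. Hyperbolic polynomials.** We now prove a quantitative converse.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. If a spectral family $\mu$ on $\mathbb R^d$ satisfies (1.5), then for every $n\ge2$ there is a normalized hyperbolic polynomial of degree $n$ whose spectral family $\mu'$ satisfies*
$$\operatorname{dist}(\mu,\mu')\le C\sqrt{d/n}\,\log n .\tag{3.1}$$
*Consequently, (1.5) is equivalent to hyperbolic attainability, and every tracially attainable spectral family is hyperbolically attainable.*

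Throughout this section $\mu$ satisfies (1.5) and $V$ is given by Theorem 2.2. For $\omega\in\mathbb C^d$ put
$$Q(\omega)=\omega_1^2+\dots+\omega_d^2,\qquad U(\omega)=V\big(1+Q(\omega),\,2\omega\big).$$
Then $U$ is plurisubharmonic and $U(0)=0$.

Let $L(\omega)$ be the sum of the singular values of the real $d\times2$ matrix $[\operatorname{Re}\omega,\operatorname{Im}\omega]$. This is a complex norm, known as the Lie norm. It satisfies $|\omega|\le L(\omega)\le\sqrt2\,|\omega|$, and $L(v)=|v|$ for real $v$. We denote its open unit ball by $\mathcal B$.

**LEMMA 3.2.** *On $\mathcal B$ we have $U=\operatorname{Re}h$, where $h$ is holomorphic. For real unit vectors $v$ and $|\zeta|<1$,*
$$h(\zeta v)=\int\log(1+2s\zeta+\zeta^2)\,d\mu_v(s),\tag{3.2}$$
*with the branch of the logarithm that vanishes at $\zeta=0$.*

**PROOF.** Since $V$ extends $u$, the value $U(\zeta v)$ is the real part of the right side of (3.2). This is harmonic in $|\zeta|<1$, because the quadratic has its zeros on the unit circle. Hence the plurisubharmonic function
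$$\overline U(\omega)=\langle U(e^{i\theta}\omega)\rangle\ge U(0)=0$$
vanishes at all such points $\zeta v$.

Let $0\ne\omega\in\mathcal B$. By the singular value decomposition, $\omega$ is a unimodular multiple of $\sigma_1v_1+i\sigma_2v_2$, where $v_1,v_2$ are real and orthonormal, $\sigma_1,\sigma_2\ge0$, and $\rho=\sigma_1+\sigma_2<1$. The analytic disc
$$\beta\longmapsto\tfrac12\rho\,\big[(v_1+iv_2)+\beta(v_1-iv_2)\big],\qquad|\beta|\le1,$$
passes through $\sigma_1v_1+i\sigma_2v_2$ at $\beta=(\sigma_1-\sigma_2)/\rho$. Its value at $\beta=e^{2i\phi}$ is $\rho e^{i\phi}(v_1\cos\phi+v_2\sin\phi)$, where $\overline U$ vanishes. By the maximum principle, $\overline U=0$ on $\mathcal B$.

The positive measure $\Delta U$ thus has rotational average zero on $\mathcal B$, so it vanishes there. The complex Hessian of $U$ is positive semidefinite and has trace zero, so $U$ is pluriharmonic on the convex set $\mathcal B$. Choose $h$ with $\operatorname{Re}h=U$ and $h(0)=0$. The two sides of (3.2) have the same real part and agree at $\zeta=0$. $\square$

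We next approximate a large power of $e^h$ by a polynomial, by cutting it off and solving a $\bar\partial$-equation. Duval and Sibony [9] and Guedj [12] use this device to approximate currents by divisors. We need Hörmander's estimate.

**THEOREM 3.3** [16, Theorem 4.4.2]. *Let $\varphi$ be plurisubharmonic on $\mathbb C^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial w=g$ has a solution with*
$$\int|w|^2e^{-\varphi}(1+|\omega|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

If $\sqrt{d/n}\,\log n\ge1/8$, then $p=t^n$ satisfies (3.1) with $C=8$. We therefore assume the opposite inequality and set
$$\delta=\sqrt{d/n},\qquad m=\big\lceil2\sqrt{dn}\,\log n\big\rceil,\qquad k=n-m,\qquad r=1-3\delta .$$
Then $\delta<1/8$ and $k>0$.

**LEMMA 3.4.** *There are real homogeneous polynomials $R_0,\dots,R_{2n}$ on $\mathbb R^d$, with $R_j$ zero or of degree $n-|n-j|$, such that*
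$$\Big|\,e^{-kh(\zeta v)}\sum_{j=0}^{2n}R_j(v)\zeta^j-1\Big|<1\tag{3.3}$$
*for all real unit vectors $v$ and all $|\zeta|\le r$.*

**PROOF.** Choose a smooth real function $\chi$ with compact support in $\mathcal B$, equal to $1$ where $L\le1-\delta$, and with $|\bar\partial\chi|=\frac12|\nabla\chi|\le1/\delta$. Apply Theorem 3.3 to
$$g=e^{kh}\,\bar\partial\chi,\qquad \varphi=2kU+2m\log^+\frac{L}{1-2\delta}.$$
The function $P=\chi e^{kh}-w$ is entire.

On the support of $g$ we have $L\ge1-\delta$, so $|g|^2e^{-\varphi}\le\delta^{-2}e^{-2m\delta}$. Therefore
$$\int_{L<1-2\delta}|Pe^{-kh}-1|^2\le4\delta^{-2}e^{-2m\delta}\operatorname{vol}\mathcal B .$$
If $L(\omega)\le r$, the submean inequality on $\omega+\delta\mathcal B$ gives
$$|P(\omega)e^{-kh(\omega)}-1|\le2\delta^{-d-1}e^{-m\delta}\le2n^{(1-3d)/2}<1 .\tag{3.4}$$

To bound the degrees, let $M=1+|\omega|^2+|Q(\omega)|^2$. Logarithmic homogeneity gives $e^{2U}\le\mathrm{const}\cdot M$. Hence $e^{\varphi}(1+|\omega|^2)^2\le\mathrm{const}\cdot M^{n+2}$, and $\int|P|^2M^{-n-2}<\infty$. Since $M$ is invariant under $\omega\mapsto e^{i\theta}\omega$, the same integral is finite for each homogeneous Taylor component $P_j$ of $P$.

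Substitute $\omega\mapsto\omega/Q(\omega)$ in this integral. The substitution is an involution of $\{Q\ne0\}$ with complex Jacobian $-Q^{-d}$. It takes $M$ to $M/|Q|^2$ and $P_j$ to $Q^{-j}P_j$. Thus
$$\int\big|Q^{\,n+2-d-j}P_j\big|^2M^{-n-2}<\infty .$$
A locally square integrable rational function on $\mathbb C^d$ is a polynomial. As $d\ge2$, it follows that $Q^{n-j}P_j$ is a polynomial. It is homogeneous of degree $2n-j$, so $P_j=0$ for $j>2n$.

Put $R_j=P_j$ for $j\le n$ and $R_j=Q^{n-j}P_j$ for $n<j\le2n$. Since $Q=1$ on the real unit sphere, (3.4) gives (3.3). By (3.2), $h(\bar\zeta v)=\overline{h(\zeta v)}$. Averaging the expression in (3.3) at $\zeta$ with its conjugate at $\bar\zeta$, we may replace all coefficients of the $R_j$ by their real parts. $\square$

The last step produces real roots. It is the construction of the Bernstein–Szegő polynomials [25, Section 2.6], carried out in all directions $v$ at once.

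**PROOF OF THEOREM 3.1.** With $T_l$ the Chebyshev polynomial of degree $l$, define
$$p(t,v)=\sum_{j=0}^{2n}r^jR_j(v)\,|v|^{|n-j|}\,T_{|n-j|}\big(t/|v|\big).\tag{3.5}$$
As $T_l$ has the parity of $l$, this is a real homogeneous polynomial of degree $n$. Fix a real unit vector $v$. Then
$$p(\cos\theta,v)=\operatorname{Re}\Big(e^{-in\theta}\sum_jR_j(v)(re^{i\theta})^j\Big).$$
By (3.3), this is a positive multiple of $\cos\big(n\pi G(\theta)-\varepsilon(\theta)\big)$, where $|\varepsilon(\theta)|<\pi/2$ and
$$G(\theta)=\frac{n\theta-k\operatorname{Im}h(re^{i\theta}v)}{n\pi},\qquad G(0)=0,\quad G(\pi)=1 .$$

Write $s=-\cos\sigma$ with $0\le\sigma\le\pi$, so that $1+2s\zeta+\zeta^2=(1-\zeta e^{i\sigma})(1-\zeta e^{-i\sigma})$. Let $K(\theta)=(1-r^2)/|1-re^{i\theta}|^2$ be the Poisson kernel. Differentiating (3.2) yields
$$G'(\theta)=\frac mn\cdot\frac1\pi+\frac kn\int\frac{K(\theta-\sigma)+K(\theta+\sigma)}{2\pi}\,d\mu_v(s)>0 .\tag{3.6}$$

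Put $\theta_j=G^{-1}(j/n)$ for $0\le j\le n$. Then $(-1)^jp(\cos\theta_j,v)>0$, so $p(\cdot,v)$ is a nonzero polynomial with $n$ distinct roots in $(-1,1)$. Its coefficient of $t^n$, which is independent of $v$, is therefore nonzero. Dividing by this coefficient, we obtain a normalized hyperbolic polynomial with
$$-\cos\theta_{j-1}<\lambda_j(v)<-\cos\theta_j,\qquad j=1,\dots,n .\tag{3.7}$$

Let $\kappa$ be the image of the probability measure $dG$ on $[0,\pi]$ under $-\cos$. Each interval in (3.7) has $\kappa$-mass $1/n$, and their lengths add up to $2$. Hence $W(\mu'_v,\kappa)\le2/n$.

By (3.6), $\kappa$ is a mixture of two laws. The first, of weight $m/n$, is the arcsine law. The second is the law of $-\cos(\sigma+\Theta)$, where $-\cos\sigma$ has law $\mu_v$ and $\Theta$ is independent of $\sigma$, with density $K/2\pi$ on $[-\pi,\pi]$. On that interval $K(\theta)\le\mathrm{const}\cdot\delta/(\delta^2+\theta^2)$, so $\mathbb E|\Theta|=O(\delta\log(1/\delta))$. Altogether,
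$$W(\mu'_v,\mu_v)\le\frac2n+\frac{2m}n+O\Big(\delta\log\frac1\delta\Big)=O\big(\sqrt{d/n}\,\log n\big),$$
with absolute constants. This proves (3.1). The remaining assertions follow from Corollary 2.3. $\square$

**4. Attainability for $d=2$.** Hyperbolic polynomials in three variables are determinants. This is the theorem of Helton and Vinnikov, in the form conjectured by Lax. Speyer [23] connected it with the classical Horn problem.

**THEOREM 4.1** [15, 20]. *Let $p(t,x,y)$ be a real homogeneous polynomial of degree $n$ with $p(1,0,0)=1$, having only real roots in $t$ for all real $x,y$. Then $p=\det(tI+xA+yB)$ for some real symmetric matrices $A,B$ of order $n$.*

**THEOREM 4.2.** *There is an absolute constant $C$ such that the following conditions on a spectral family $\mu$ on $\mathbb R^2$ are equivalent.*

(i) *$\mu$ is matrix attainable.*

(ii) *$\mu$ is tracially attainable.*

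(iii) *$\mu$ satisfies the Jensen inequalities (1.5).*

(iv) *For every $n\ge2$ there are real symmetric matrices $A,B$ of order $n$ such that, whenever $x^2+y^2=1$, the matrix $xA+yB$ has norm at most $1$ and its distribution is within $Cn^{-1/2}\log n$ of $\mu_{(x,y)}$ in the distance $W$.*

*If these conditions hold and, for one fixed $n$, every $\mu_v$ is an average of $n$ unit point masses, then $\mu$ is attained exactly by real symmetric matrices of order $n$.*

**PROOF.** Lemma 2.1 gives (i)$\Rightarrow$(ii), and Corollary 2.3 gives (ii)$\Rightarrow$(iii). Theorems 3.1 and 4.1 give (iii)$\Rightarrow$(iv). The implication (iv)$\Rightarrow$(i) is immediate.

For the last assertion, write $\mu_v=n^{-1}\sum_j\delta_{\lambda_j(v)}$. By (ii), the power sum $\sum_j\lambda_j(v)^l=n\tau\big((v_1a_1+v_2a_2)^l\big)$ is a homogeneous polynomial of degree $l$. By Newton's identities, $\prod_j(t+\lambda_j(v))$ is a homogeneous polynomial, and Theorem 4.1 applies. $\square$

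The error in (iv) does not depend on the algebra in which the pencil was given. Even for matrices this has content: a normalized Hermitian pencil of any order can be replaced by one of order $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, with an error of at most $\varepsilon$ in every direction.

The theorem also transfers results from matrices to arbitrary tracial algebras. For example, Stahl [24] proved that $t\mapsto\operatorname{tr}e^{A-tB}$ is completely monotone on $(0,\infty)$ when $A$ is Hermitian and $B\ge0$. The same follows for $\tau(e^{a-tb})$ when $a$ is self-adjoint and $b\ge0$. Indeed, apply (iv) after scaling, and replace $B$ by its positive part. This changes $B$ by $o(n)$ in the trace norm, so by Mirsky's inequality it leaves the limiting distributions unchanged. Complete monotonicity is preserved by pointwise limits.

Because Theorem 3.1 holds for every $d$, the pencil may be replaced by a polynomial in one real parameter.

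**COROLLARY 4.3.** *Let $a_1,\dots,a_d$ be self-adjoint elements of a tracial algebra with $\|\sum v_ja_j\|\le|v|$ for all real $v$, and put $v(x)=(1,x,\dots,x^{d-1})$. For every $n\ge2$ there are real symmetric matrices $A_1,\dots,A_d$ of order $n$ such that, for all real $x$, the distributions of $\sum x^{j-1}a_j$ and $\sum x^{j-1}A_j$ are within $W$-distance $C|v(x)|\sqrt{d/n}\,\log n$.*

**PROOF.** Hanselka [13] proved that a real polynomial in $(t,x)$, monic in $t$ and real-rooted for each real $x$, is the characteristic polynomial of a symmetric matrix over $\mathbb R[x]$. With $p$ from Theorem 3.1, we thus have $p(t,v(x))=\det(tI+A(x))$. Since $\|A(x)\|\le|v(x)|$, the entries of $A(x)$ have degree at most $d-1$. $\square$

**5. Further remarks on $d\ge3$.** The restriction to two operators in Theorem 4.2 cannot be relaxed. To see this we use the negative solution of Connes' embedding problem in the following form.

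**THEOREM 5.1** [10, 17]. *There are projections $q_1,\dots,q_m$ in a tracial algebra $\mathcal N$ whose Gram matrix $(\tau(q_iq_j))$ is not the Gram matrix of projections in any tracial ultraproduct of matrix algebras.*

Dykema and Paulsen [10] formulate the embedding problem in terms of the correlations of finitely many partitions of unity by projections. The form above follows because the Gram matrix detects whether projections sum to $1$, and partitions of unity in an ultraproduct lift to the matrix algebras.

**THEOREM 5.2.** *For every $d\ge3$, some tracially attainable spectral family on $\mathbb R^d$ is not matrix attainable.*

**PROOF.** We may take $d=3$, since zero operators can be appended. We ignore the normalization, which scaling restores. In $M_m(\mathbb C)\otimes\mathcal N$ let
$$a=\operatorname{diag}(1,2,\dots,m),\qquad b=\tfrac1m(1)_{i,j=1}^m,\qquad c=\operatorname{diag}(q_1,\dots,q_m).\tag{5.1}$$
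Suppose that the resulting family is matrix attainable. By Lemma 2.1, it is attained in an ultraproduct $\mathcal M$ of matrix algebras, by a triple that we again call $a,b,c$. Every quantity determined by the family has the same value there as in (5.1).

In particular, $b$ and $c$ are projections, $\tau(b)=1/m$, and $a=\sum_j je_j$ with spectral projections $e_j$. The third and fourth moments of $xa+zc$ determine $\tau(a^2c)$ and $4\tau(a^2c)+2\tau(acac)$. They therefore determine
$$\|[a,c]\|_2^2=2\tau(a^2c)-2\tau(acac),$$
so $a$ and $c$ commute.

For real $z$ and large real $w$, put $w'=w-z$. Then
$$R=(w-a-zc)^{-1}=\sum_j\Big(\frac{e_jc}{w'-j}+\frac{e_j(1-c)}{w-j}\Big).$$
The family determines $\tau(\log(w-a-zc-yb))$. Its first two derivatives at $y=0$ give $\tau(bR)$ and $\tau(bRbR)$, as rational functions of the independent variables $w,w'$.

In the corner $b\mathcal Mb$, with normalized trace $\tau_b=m\tau$, define the positive elements
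$$x_j=m\,be_jcb,\qquad y_j=m\,be_j(1-c)b .$$
The residues of $\tau(bR)$ determine $\tau_b(x_j)$ and $\tau_b(y_j)$. The double poles of $\tau(bRbR)$ determine $\tau_b(x_j^2)$ and $\tau_b(y_j^2)$. Its coefficient of $(w'-i)^{-1}(w-j)^{-1}$ determines $\tau_b(x_iy_j)$.

In the model (5.1) the corner is isomorphic to $\mathcal N$, with $x_j$ corresponding to $q_j$ and $y_j$ to $1-q_j$. Consequently, in $\mathcal M$ too,
$$\tau_b\big((x_j+y_j-b)^2\big)=0,\qquad\tau_b(x_jy_j)=0 .$$
The first equality gives $y_j=b-x_j$ and $0\le x_j\le b$. The second then shows that $x_j$ is a projection. Moreover,
$$\tau_b(x_ix_j)=\tau_b(x_i)-\tau_b(x_iy_j)=\tau(q_iq_j).$$
Since $b$ lifts to a sequence of projections, $b\mathcal Mb$ is itself a tracial ultraproduct of matrix algebras. This contradicts Theorem 5.1. $\square$

By Theorem 3.1, the family just constructed is nevertheless a limit of families of hyperbolic polynomials.

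**6. Conclusions and relationship to the Horn–Schur polytope.** Suppose that compactly supported distributions are prescribed for only some members of a pencil. We may choose coordinates and scale so that two of these members are $A$ and $B$, with distributions supported in $[-\frac12,\frac12]$. By Lemma 2.1 and Theorem 4.2, the data are a limit of matrix data if and only if they occur in a tracial algebra, and if and only if they extend to a spectral family satisfying (1.5). This resembles the hive form of Horn's theorem [19], where three spectra are feasible exactly when they extend to a solution of a system of linear inequalities.

The diagonal can be prescribed as well. This answers the question of Section 1 when the eigenvalues are repeated many times. Let $\lambda,\eta\in[-\frac12,\frac12]^\ell$, with the entries of $\lambda$ distinct. Put $N_k=(\operatorname{diag}\lambda)\otimes I_k$, and write $[\lambda]=\ell^{-1}\sum_j\delta_{\lambda_j}$.

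**COROLLARY 6.1.** *For $\xi\in\mathbb R^\ell$ and a probability measure $\nu$, the following are equivalent.*

(i) *There are real symmetric matrices $Y_k$, similar to $(\operatorname{diag}\eta)\otimes I_k$, such that as $k\to\infty$ the distribution of $Y_k-N_k$ tends weakly to $\nu$, and the diagonal entries in the $j$th block of $Y_k$ tend uniformly to $\xi_j$.*

(ii) *Some spectral family on $\mathbb R^2$ satisfies (1.5) and the conditions*
$$\mu_{(1,0)}=[\lambda],\qquad\mu_{(0,1)}=[\eta],\qquad\mu_{(-1,1)}=\nu,$$
$$\frac{d}{dy}\Big|_{y=0}\int s^l\,d\mu_{(1,y)}(s)=\frac l\ell\sum_{j=1}^{\ell}\lambda_j^{\,l-1}\xi_j,\qquad l=1,\dots,\ell .\tag{6.1}$$

**PROOF.** Given (i), let $a,b$ be the classes of $(N_k)$ and $(Y_k)$ in an ultraproduct. Their spectral family satisfies (1.5) and has the three required distributions. The derivative in (6.1) is $l\tau(a^{l-1}b)$, which has the stated value.

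Given (ii), take $A,B$ of order $k\ell$ from Theorem 4.2(iv). Keep their eigenvectors and replace their eigenvalues, in order, by the repeated entries of $\lambda$ and $\eta$. This changes each matrix by $o(k)$ in the trace norm, so the limiting distributions are unchanged. After an orthogonal change of basis, $A=N_k$.

The polynomials $y\mapsto(k\ell)^{-1}\operatorname{tr}(A+yB)^l$ converge pointwise, so their coefficients converge. By (6.1) and the invertibility of the Vandermonde matrix of $\lambda$, the normalized trace of the $j$th diagonal block of $B$ tends to $\xi_j$. An orthogonal change of basis within each block makes the diagonal of that block constant and leaves $N_k$ fixed. $\square$

The conditions in (ii) are linear. For fixed $\lambda$ and $\eta$, the attainable pairs $(\xi,\nu)$ therefore form a convex set, and so do the vectors $\xi$ for which $\nu$ can be supported in $[0,\infty)$. The latter set is the counterpart, for large multiplicities, of the region in [3] where $Y-N$ can be positive semidefinite and its trace norm is flat.

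Two questions remain open here. We have not determined which data are attained exactly at a fixed order when only finitely many members of the pencil, more than three, are prescribed. Nor do we know the best rate in Theorem 4.2(iv). It cannot be better than order $n^{-1}$, which is already the error in approximating a uniform distribution by $n$ atoms.

## REFERENCES

[1] H. Bercovici, B. Collins, K. Dykema, W. S. Li, and D. Timotin, *Intersections of Schubert varieties and eigenvalue inequalities in an arbitrary finite factor*, J. Funct. Anal. **258** (2010), 1579–1627.

[2] H. Bercovici and W. S. Li, *Eigenvalue inequalities in an embeddable factor*, Proc. Amer. Math. Soc. **134** (2006), 75–80.

[3] A. M. Bloch and A. Iserles, *On the optimality of double-bracket flows*, Int. J. Math. Math. Sci. (2004), 3301–3319.

[4] A. M. Bloch, R. W. Brockett, and T. S. Ratiu, *Completely integrable gradient flows*, Comm. Math. Phys. **147** (1992), 57–74. (Background on the gradient structure of (1.1).)

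[5] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl. **146** (1991), 79–91.

[6] L. G. Brown, *Lidskiĭ's theorem in the type II case*, Geometric Methods in Operator Algebras (Kyoto, 1983), Pitman Res. Notes Math. Ser., vol. 123, Longman, Harlow, 1986, pp. 1–35.

[7] S. Bu and W. Schachermayer, *Approximation of Jensen measures by image measures under holomorphic functions and applications*, Trans. Amer. Math. Soc. **331** (1992), 585–608.

[8] B. Collins and K. Dykema, *A linearization of Connes' embedding problem*, New York J. Math. **14** (2008), 617–641.

[9] J. Duval and N. Sibony, *Polynomial convexity, rational convexity, and currents*, Duke Math. J. **79** (1995), 487–513.

[10] K. Dykema and V. Paulsen, *Synchronous correlation matrices and Connes' embedding conjecture*, J. Math. Phys. **57** (2016), 015214.

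[11] W. Fulton, *Eigenvalues, invariant factors, highest weights, and Schubert calculus*, Bull. Amer. Math. Soc. (N.S.) **37** (2000), 209–249.

[12] V. Guedj, *Approximation of currents on complex manifolds*, Math. Ann. **313** (1999), 437–474.

[13] C. Hanselka, *Characteristic polynomials of symmetric matrices over the univariate polynomial ring*, J. Algebra **487** (2017), 340–356.

[14] O. Heinävaara, *Tracial joint spectral measures*, Invent. Math. **239** (2025).

[15] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math. **60** (2007), 654–674.

[16] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam, 1990.

[17] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383, 2020.

[18] A. A. Klyachko, *Stable bundles, representation theory and Hermitian operators*, Selecta Math. (N.S.) **4** (1998), 419–445.

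[19] A. Knutson and T. Tao, *The honeycomb model of $GL_n(\mathbb C)$ tensor products. I. Proof of the saturation conjecture*, J. Amer. Math. Soc. **12** (1999), 1055–1090.

[20] A. S. Lewis, P. A. Parrilo, and M. V. Ramana, *The Lax conjecture is true*, Proc. Amer. Math. Soc. **133** (2005), 2495–2499.

[21] L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quart. J. Math. Oxford Ser. (2) **11** (1960), 50–59.

[22] E. A. Poletsky, *Plurisubharmonic functions as solutions of variational problems*, Proc. Sympos. Pure Math., vol. 52, Part 1, American Mathematical Society, 1991, pp. 163–171.

[23] D. E. Speyer, *Horn's problem, Vinnikov curves, and the hive cone*, Duke Math. J. **127** (2005), 395–427.

[24] H. R. Stahl, *Proof of the BMV conjecture*, Acta Math. **211** (2013), 255–290.

[25] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
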